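# The Exact Asymptotic Cost of Link Noise in Linear Distributed Tracking of Slowly Varying Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fixed, connected sensor network tracks a Gauss–Markov parameter with drift rate $\rho\to0$, using independent sub-Gaussian regressors and Gaussian links with average-power limits. The centralized Kalman filter has mean-square error of order $\sqrt\rho$. We prove that the least additional error, averaged over sensors and minimized over all linear protocols, is $(\kappa+o(1))\,\rho\ln^2(1/\rho)$. Protocols may have arbitrary memory, feedback and time variation. The constant $\kappa>0$ is the value of a finite convex program, and for identical sensors it is an explicit multiple of the mean effective resistance of the network. Thus link noise costs nothing to first order, at any fixed signal-to-noise ratio. A least-mean square (LMS) recursion with a one-pole filter at each end of a link already attains first-order optimality. No linear protocol whose transmissions respond to the parameter with bounded gain can do so.**

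## I. INTRODUCTION

A sensor network without a fusion center must spread information through single-hop exchanges, and every exchange adds receiver noise. Stronger coupling brings the sensors closer to agreement, but it also injects more noise. The basic question is whether such a network can track a signal as accurately as a processor that sees all the data.

Mateos, Schizas and Giannakis [9] made this the design goal of their distributed (D-) LMS algorithm, in which estimates and Lagrange multipliers cross noisy links. They proved convergence in the mean and simulated tracking of a slowly varying signal. Stability and mean-square analyses followed in [10], [12]. Diffusion LMS with noisy links and drift was analyzed and tuned in [14]. These works evaluate given families of recursions. For a static parameter, Kar and Moura [8] attain the centralized asymptotic variance over noiseless links, and report that link noise rules out the tuning needed for this. To our knowledge, neither an LMS-type recursion with centralized tracking accuracy over noisy, power-limited links nor the best accuracy of linear protocols was known.

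We settle both questions for the signal model of [9], on any fixed connected network and in the limit of slow drift (Section II). A simple recursion with pre-emphasized transmissions matches the centralized Kalman filter to first order at every sensor (Section III-A). Unbounded transmission gain is necessary for this (Section III-B). The main result gives the exact leading term $\kappa\rho\ln^2(1/\rho)$ of the remaining gap, over all linear protocols (Section IV). For identical sensors $\kappa$ has a closed form, and an optimal protocol spends almost all its power on the two quantities that D-LMS exchanges (Section V).

Several ingredients have precedents. The optimal time-invariant filters for one link go back to Costas [3]; causal and vector versions are in [7], and a link with noisy feedback is studied in [5]. A squared logarithm arises from a similar factorization in private counting [6]. Elias [4] studied networks of Gaussian channels with linear nodes and a single input and output. Our conservation law and our use of amplified discrepancies are in the spirit of his work. Effective resistance is known to govern noisy consensus [1] and estimation from relative measurements [2].

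*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. The pseudoinverse is $(\cdot)^+$. The operators col and bdiag stack blocks vertically and diagonally. We write $\int f$ for $\int_{-\pi}^{\pi}f(\omega)\,d\omega/2\pi$, and $[\![z]\!]:=\limsup_tE\|z(t)\|^2$. Throughout,
$$\mu:=\sqrt\rho,\qquad \ell:=\ln(1/\rho).$$
Asymptotic notation refers to $\rho\to0$ with everything else fixed. Constants $c,C>0$ do not depend on $\rho$ or on the protocol.

## II. PRELIMINARIES AND PROBLEM STATEMENT

There are $J\ge2$ sensors on a connected undirected graph. Each edge provides two directed links, and link $e$ runs from sensor $e^-$ to sensor $e^+$. We assume the following.

- **(As1)** The parameter $s_0(t)\in\mathbb R^p$ is the stationary solution of $s_0(t)=(1-\rho)s_0(t-1)+\sqrt\rho\,\nu(t)$, with $\nu(t)$ i.i.d. $\mathcal N(0,Q)$ and $Q\succ0$.
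- **(As2)** Sensor $j$ acquires $h_j(t)$ and $x_j(t)=h_j^T(t)s_0(t)+\epsilon_j(t)$, with $\epsilon_j(t)$ i.i.d. $\mathcal N(0,1)$. The regressors $h_j(t)$ are sub-Gaussian and i.i.d. in time. With $K_j:=E[h_jh_j^T]$, the sum $K:=\sum_jK_j$ is positive definite. Individual $K_j$ may be singular.
- **(As3)** In each time slot, link $e$ carries a fixed number $m\geq1$ of real symbols $u_e(t)$. It delivers $u_e(t)+n_e(t)$, with $n_e(t)$ i.i.d. $\mathcal N(0,I_m)$. The sequences $\nu,h_j,\epsilon_j,n_e$ are mutually independent.

The unit noise variances are only a normalization.

A *linear protocol* starts at $t=1$. Every symbol sent by a sensor, and its estimate $s_j(t)$, is a linear function of its observations so far and the symbols it has already received. The coefficients may depend on $t$, on the model, and on all regressors in the network. The protocol is *admissible* if, for given signal-to-noise ratios $c_e>0$,
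$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\|u_e(t)\|^2\le c_e\quad\text{for every }e.\tag{1}$$
D-LMS is a linear protocol when started from zero. So are consensus and diffusion LMS when they exchange estimates with fixed weights.

The mean-square deviation of a protocol is
$$D:=\limsup_{T\to\infty}\frac1{JT}\sum_{t=1}^T\sum_{v=1}^JE\|s_v(t)-s_0(t)\|^2.\tag{2}$$
Let $D_{\rm lin}$ be its infimum over admissible linear protocols. The benchmark is the centralized Kalman estimate $s_c(t)$, the conditional mean of $s_0(t)$ given all data from times $1,\dots,t$. By stationarity its mean-square error decreases to a limit $D_c$. No estimator, including centralized LMS, does better. Our problem is to determine $D_{\rm lin}-D_c$.

It is convenient to replace $s_c$ by a sum of local statistics. Let $P\succ0$ solve $PKP=Q$. Without communicating, sensor $j$ can run
$$\begin{aligned}
r_j(t)&=r_j(t-1)+\mu h_j(t)[x_j(t)-h_j^T(t)r_j(t-1)],\\
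z_j(t)&=K_jr_j(t-1)+h_j(t)[x_j(t)-h_j^T(t)r_j(t-1)],\\
X_j(t)&=(1-\rho)(I-\mu PK)X_j(t-1)+\mu Pz_j(t),
\end{aligned}\tag{3}$$
starting from zero. Put $X:=\mathrm{col}(X_j)$ and $Y:=\sum_jX_j$. Let $\tilde D$ denote (2) with $Y$ in place of $s_0$.

**Lemma 1:** *For small $\rho$, recursions (3) approach a stationary solution in mean square, and the following hold.*

*(a) We have $z_j=K_js_0+w_j$. The $w_j$ are white, uncorrelated with each other and with $s_0$, and have stationary covariance $K_j+O(\mu)$.*

*(b) We have $D_c=\mu\operatorname{tr}P+O(\rho)$ and $[\![Y-s_c]\!]=O(\rho)$. Every protocol with finite $D$ satisfies*
$$\big|\sqrt{D-D_c}-\sqrt{\tilde D}\big|\le C\sqrt\rho.\tag{4}$$

*Proof:* Let $\tilde r_j(t)$ be the projection of $s_0(t)-r_j(t-1)$ on the range of $K_j$, which contains $h_j(t)$ almost surely. On this range $I-\mu h_jh_j^T$ contracts mean squares by a factor $1-c\mu$. Also $\|(I-\mu PK)^k\|\le C(1-c\mu)^k$, because $PK$ is similar to a positive definite matrix. These contractions give the stationary solution and convergence to it.

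They also give $E\|\tilde r_j(t+1)\|^2\le(1-c\mu/2)E\|\tilde r_j(t)\|^2+C\mu^2$, so $[\![\tilde r_j]\!]=O(\mu)$. Now
$$w_j=h_j\epsilon_j+(h_jh_j^T-K_j)\tilde r_j.$$
Given the past and the whole trajectory of $s_0$, these vectors are centered and independent across $j$. This proves (a).

The error $\tilde Y:=s_0-Y$ obeys
$$\tilde Y(t)=(I-\mu PK)[(1-\rho)\tilde Y(t-1)+\mu\nu(t)]-\mu P\sum_jw_j(t).$$
Since $PKP=Q$, the matrix $\mu P$ solves the associated Lyapunov equation up to $O(\mu^3)$. The stationary covariance of $\tilde Y$ is therefore $\mu P+O(\rho)$.

For a lower bound on $D_c$, let $\Sigma$ be the covariance of $(s_0(1),\dots,s_0(t))$. The posterior covariance is $(\Sigma^{-1}+\mathrm{bdiag}_k\sum_jh_j(k)h_j^T(k))^{-1}$. By convexity of matrix inversion, its mean dominates $(\Sigma^{-1}+I\otimes K)^{-1}$. Hence $D_c\ge\operatorname{tr}\Pi$, where
$$\Pi^{-1}=((1-\rho)^2\Pi+\rho Q)^{-1}+K.$$
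In coordinates with $K=I$ and $Q$ diagonal, this splits into scalar quadratics, which give $\Pi=\mu P+O(\rho)$.

Finally, $s_c(t)-s_0(t)$ is orthogonal to every square-integrable function of the observations up to $t$, the regressors and the link noises. Applied to $Y$, this gives $[\![Y-s_c]\!]=O(\rho)$. Applied to $s_v$, it shows that $D-D_c$ equals (2) with $s_c$ in place of $s_0$. The triangle inequality yields (4). □

The filters that generate $s_0$ from $\nu$, and $X_j$ from $z_j$, have frequency responses
$$a(\omega)=\frac{\mu}{1-(1-\rho)e^{-i\omega}},\qquad H(\omega)=\big[I-(1-\rho)(I-\mu PK)e^{-i\omega}\big]^{-1}\mu P.$$
They satisfy $|a|\le C\mu/(\rho+|\omega|)$ and $\|H\|\le C\mu/(\mu+|\omega|)$. Expanding the inverse gives
$$H=\begin{cases}K^{-1}+O(|\omega|/\mu+\mu),&|\omega|\le c\mu,\\[2pt] \dfrac{\mu}{i\omega}\big[P+O(\mu/|\omega|+|\omega|)\big],&C\mu\le|\omega|\le c.\end{cases}\tag{5}$$

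## III. THE PRE-EMPHASIZED LMS ALGORITHM

This section constructs a local recursion with first-order optimal error. It then shows which feature of the recursion is indispensable.

### A. Algorithm Construction

A good estimate has size of order one, but differs from its own recent average by only $O(\sqrt\mu)$. That difference can be amplified by $\mu^{-1/2}$ at bounded cost in power. Undoing the amplification at the receiver suppresses the link noise.

Let $\alpha:=\mu^{5/6}$ and $\beta>0$, and start all variables from zero. Sensor $j$ updates its estimate by
$$s_j(t)=s_j(t-1)+J\mu Ph_j(t)[x_j(t)-h_j^T(t)s_j(t-1)]+\alpha\sum_{e:\,e^+=j}[\hat s_e(t-1)-s_j(t-1)].\tag{6}$$
It keeps a running average $y_j$ and sends the same vector on all outgoing links:
$$u_e(t)=\beta\big(y_j(t-1)+\mu^{-1/2}[s_j(t)-y_j(t-1)]\big),\qquad y_j(t)=(1-\mu)y_j(t-1)+\mu s_j(t).\tag{7}$$
The receiver of link $e$ inverts this filter:
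$$\hat s_e(t)=(1-\sqrt\mu)\,\hat y_e(t-1)+\frac{\sqrt\mu}\beta[u_e(t)+n_e(t)],\qquad \hat y_e(t)=(1-\mu)\hat y_e(t-1)+\mu\hat s_e(t).\tag{8}$$
Each sensor broadcasts one $p$-vector per slot and stores $O(p)$ numbers per neighbor. The matrix $\mu P$ is the leading-order gain of the centralized filter.

**Proposition 1:** *Assume (As1)–(As3) and $m\ge p$. For every sufficiently small fixed $\beta$ and all small $\rho$, recursions (6)–(8) are admissible, and every sensor satisfies*
$$[\![s_j-s_0]\!]=D_c+O(\rho^{7/12})=(1+o(1))D_c.$$

*Proof:* Say that a filter has rate $\gamma$ if its impulse response is bounded by $C(1-c\gamma)^k$. Such a filter multiplies $[\![\cdot]\!]$ by at most $O(\gamma^{-2})$, and by at most $O(\gamma^{-1})$ if the input is white.

*Link errors.* Put $d_e:=\hat y_e-y_{e^-}$ and $\eta_e:=\hat s_e-s_{e^-}$. From (7)–(8),
$$\eta_e(t)=(1-\sqrt\mu)d_e(t-1)+\sqrt\mu\,n_e(t)/\beta,\qquad d_e(t)=(1-\mu^{3/2})d_e(t-1)+\mu^{3/2}n_e(t)/\beta.$$
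So $\eta_e$ is a term of mean square $O(\mu^{3/2}/\beta^2)$ plus white noise of variance $O(\mu/\beta^2)$. The response of a rate-$\mu$ filter to $\alpha\eta_e$ thus has mean square $O(\mu^{7/6}/\beta^2)$.

*Stability.* Let $\tilde s_j(t):=s_0(t)-s_j(t-1)$ and $w_j':=h_j\epsilon_j+(h_jh_j^T-K_j)\tilde s_j$. The sequence $w_j'$ is white. Stack these over $j$, and let $\eta$ stack the sums of incoming $\eta_e$. Let $L_0$ be the unweighted graph Laplacian and $\mathcal K:=\mathrm{bdiag}(K_j)$. Then
$$\begin{aligned}\tilde s(t+1)={}&[I-J\mu(I\otimes P)\mathcal K-\alpha L_0\otimes I]\,\tilde s(t)-J\mu(I\otimes P)w'(t)\\&-\alpha\eta(t-1)+\mathbf 1\otimes[\mu\nu(t+1)-\rho s_0(t)].\end{aligned}$$
Conjugation by $I\otimes P^{1/2}$ makes the transition matrix symmetric. Connectivity, $K\succ0$ and $\mu\le\alpha=o(1)$ place its eigenvalues in $[0,1-c\mu]$. Hence
$$[\![\tilde s]\!]\le C\mu(1+[\![\tilde s]\!])+C\mu^{7/6}/\beta^2.$$
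The same estimate over finite horizons, including the initial condition, shows that $[\![\tilde s]\!]$ is finite. So $[\![\tilde s]\!]\le C\mu$ for small $\rho$, with $C$ independent of $\beta$.

*Power.* The filter $s_j\mapsto s_j(t)-y_j(t-1)$ has an impulse response of absolute sum 2. Its response to $s_j-s_0$ therefore has mean square $O(\mu)$. Its response to $s_0$ is a rate-$\mu$ filter of $\mu\nu(t)-\rho s_0(t-1)$, and also has mean square $O(\mu)$. Thus $[\![u_e]\!]\le C\beta^2$, and (1) holds for small $\beta$. Fix such a $\beta$.

*Accuracy.* Let $\bar s:=J^{-1}\sum_js_j$. The deviations $s_j-\bar s$ are the output of a rate-$\alpha$ filter driven by $J\mu(I\otimes P)(\mathcal K\tilde s+w')+\alpha\eta$. Their mean square is
$$O(\mu^3/\alpha^2+\mu^2/\alpha+\mu^{3/2}+\alpha\mu)=O(\mu^{7/6}).$$
Average (6) over $j$ and subtract the recursion for $Y$. The difference $\bar s-Y$ has transition matrix $I-\mu PK$ and four inputs:
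$$\rho(I-\mu PK)Y,\qquad\mu P\sum_j(w_j'-w_j),\qquad-\mu P\sum_jK_j(s_j-\bar s),\qquad\frac\alpha J\sum_e\eta_e.$$
Here $w_j'-w_j$ is white with limiting variance $O(\mu)$. The first two inputs contribute mean square $O(\mu^2)$, and the last two $O(\mu^{7/6})$. Hence $[\![s_j-Y]\!]=O(\mu^{7/6})$. Lemma 1(b) and the orthogonality used in its proof complete the argument. □

### B. Further Insights

Consider any linear protocol over times $1,\dots,T$, and stack each signal over time. Given the regressors,
$$s_v=\sum_j\Phi_{vj}x_j+\sum_eW_{ve}n_e,\qquad u_e=\sum_jA_{ej}x_j+(\text{link-noise terms}),\qquad Y=\sum_j\Psi_jx_j.$$
For $\varphi\in\mathbb R^J$ write $\nabla_e\varphi:=\varphi_{e^+}-\varphi_{e^-}$. The next lemma says that the products $W_{ve}A_{ej}$ form a conserved flow from $j$ to $v$.

**Lemma 2:** *For all $v,j$ and all $\varphi\in\mathbb R^J$,*
$$\sum_e(\nabla_e\varphi)\,W_{ve}A_{ej}=(\varphi_v-\varphi_j)\,\Phi_{vj}.\tag{9}$$

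*Proof:* Write the protocol as $u=G_1(u+n)+G_2x$ and $s=G_3(u+n)+G_4x$. Causality makes $G_1$ nilpotent. Then
$$A=(I-G_1)^{-1}G_2,\qquad W=G_3(I-G_1)^{-1},\qquad\Phi=G_4+G_3A=G_4+WG_2.$$
Let the diagonal matrices $V_\pm$ multiply each symbol of link $e$ by $\varphi_{e^\pm}$. Let $V$ multiply each observation or estimate of sensor $j$ by $\varphi_j$. Because processing is local,
$$V_-G_1=G_1V_+,\quad V_-G_2=G_2V,\quad VG_3=G_3V_+,\quad VG_4=G_4V.$$
The first relation gives $V_+-V_-=(I-G_1)V_+-V_-(I-G_1)$. Therefore
$$W(V_+-V_-)A=G_3V_+A-WV_-G_2=V\Phi-\Phi V.$$
Its $(v,j)$ block is (9). □

Some further notation will serve for both lower bounds. Let $\iota$ extend a sequence on $[1,T]$ by zero. Let $\mathcal H_j$ map $f\in\ell^2(\mathbb Z;\mathbb R^p)$ to $(h_j^T(t)f(t))_{t=1}^T$. Let $\Theta$ be the convolution with response $a(\omega)Q^{1/2}$.

For a random operator $B$, put $\|B\|_T^2:=T^{-1}E\|B\|_F^2$. If $B$ is $pT\times pT$, let $\langle B\rangle$ be the expected average of its $T$ diagonal $p\times p$ blocks. By Cauchy–Schwarz, $\|\langle BB'\rangle\|\le\|B\|_T\|B'\|_T$.

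Independence of the noise sources gives
$$\frac1T\sum_vE\|s_v-Y\|^2\ge\sum_{v,j}\|\Phi_{vj}-\Psi_j\|_T^2+\sum_{v,e}\|W_{ve}\|_T^2,\tag{10}$$
$$\frac1TE\|u_e\|^2\ge\Big\|\sum_jA_{ej}\mathcal H_j\Theta\Big\|_T^2+\sum_j\|A_{ej}\|_T^2.\tag{11}$$

If (3) is fed $x_j=\mathcal H_jf$ with $f$ deterministic, then $Ez_j(t)=K_jf(t)$. So $E[\Psi_j\mathcal H_j]$ is a finite section of the convolution with response $HK_j$. Consequently, every deterministic convolution $Z$ with bounded response satisfies
$$\lim_{T\to\infty}\langle\Psi_j\mathcal H_jZ\iota\rangle=\int HK_jZ,\qquad\|\mathcal H_jZ\iota\|_T^2\le C\int\|Z\|^2.\tag{12}$$

Say that a protocol has *gain at most $g$* if $E\|\sum_jA_{ej}\mathcal H_jf\|^2\le g^2\|f\|^2$ for all $e$, $T$ and deterministic $f$. In words, a noise-free parameter trajectory produces transmissions with at most $g^2$ times its energy.

**Proposition 2:** *Assume (As1)–(As3) and fix $g$. For small $\rho$, every linear protocol with gain at most $g$ has $D\ge(1+c/(1+g)^2)D_c$.*

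*Proof:* Choose $v$ with $\sum_{j\ne v}K_j\ne0$, and let $\varphi$ be the indicator of $v$. Let $Z$ be the ideal low-pass filter on $|\omega|\le c_0\mu$, with $c_0$ a small constant. Multiply (9) on the right by $\mathcal H_jZ\iota$, sum over $j$, apply $\langle\cdot\rangle$, and let $T\to\infty$.

By (10) and the gain bound, the left side has norm at most $Cg\sqrt{\tilde D\mu}$. By (5), (10) and (12), the right side has norm at least $c\mu-C\sqrt{\tilde D\mu}$. So $\tilde D\ge c\mu/(1+g)^2$, and Lemma 1(b) gives the claim. □

## IV. SECOND-ORDER ANALYSIS

The gap $D_{\rm lin}-D_c$ is determined by two frequency bands,
$$\Omega_0:=\{\rho\ell^7\le|\omega|\le\mu\ell^{-7}\},\qquad\Omega_1:=\{\mu\ell^7\le|\omega|\le\ell^{-7}\}.$$
They have the same logarithmic width:
$$\Lambda:=\int_{\Omega_b}\frac{d\omega}{2\pi|\omega|}=(1+o(1))\frac{\ell}{2\pi},\qquad b=0,1.$$
On $\Omega_0$ the local statistics are dominated by the common parameter. On $\Omega_1$ they are dominated by independent observation noises. To express this, define
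$$B_0:=\mathrm{col}(K^{-1}K_jQ^{1/2}),\qquad B_1:=\mathrm{bdiag}(PK_j^{1/2}).$$
By Lemma 1(a) and (5), the spectral density $S$ of the stationary $X$ satisfies
$$S(\omega)\preceq\frac{C\rho}{(\rho+|\omega|)^2}I\ \text{ everywhere},\qquad S(\omega)=\frac\rho{\omega^2}\big[B_bB_b^T+o(1)\big]\ \text{ uniformly on }\Omega_b.\tag{13}$$

For a matrix with $Jp$ rows, a superscript $j$ denotes its $j$th block of $p$ rows. A *$B$-flow* is a family $M=(M_e)$ of matrices of the same size as $B$ such that
$$\sum_e(\nabla_e\varphi)M_e^v=\sum_j(\varphi_v-\varphi_j)B^j\quad\text{for all }v\text{ and all }\varphi\in\mathbb R^J.\tag{14}$$
Thus block $v$ carries the supply $B^j$ from every sensor $j$ to sensor $v$. Flows exist because the graph is connected. Define
$$\kappa:=\frac1{4\pi^2J}\min\sum_e\frac{(\|M_{0,e}\|_*+\|M_{1,e}\|_*)^2}{c_e},\tag{15}$$
where $M_0$ ranges over $B_0$-flows and $M_1$ over $B_1$-flows. The objective is a squared norm, so the minimum is attained. It is positive because zero is not a $B_1$-flow when $J\ge2$.

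**Theorem 1:** *Under (As1)–(As3), for any fixed connected network, any $m\ge1$ and any positive $c_e$,*
$$D_{\rm lin}=D_c+(\kappa+o(1))\,\rho\ln^2(1/\rho)\qquad\text{as }\rho\to0.$$

By (4), it suffices to prove that $\inf\tilde D=(\kappa+o(1))\rho\ell^2$.

### A. Lower Bound

Take an admissible protocol with $\tilde D\le(\kappa+1)\rho\ell^2$; otherwise there is nothing to prove. Choose $T$ so large that the left sides of (10) and (11) are at most $J\tilde D+\rho$ and $c_e+\rho$. Require also that the limits (12) used below hold to within $\rho$. All error terms will be uniform over such protocols. We extract from the protocol a nearly feasible point of (15).

*Step 1: Test operators.* Let $Z_b$ be the real scalar convolution with response $i\,\mathrm{sgn}(\omega)\mathbf 1_{\Omega_b}(\omega)$, acting coordinatewise.

Divide the time axis into blocks of length $n_0:=\lceil\ell^4\rceil$, and put $\tilde h_j:=(K_j^+)^{1/2}h_j$. Call a block *good* for sensor $j$ if the average of $\tilde h_j\tilde h_j^T$ over it is at most $(1+1/\ell)I$. The entries of $\tilde h_j\tilde h_j^T$ are sub-exponential. By Bernstein's inequality, a block fails to be good with probability at most $Ce^{-c\ell^2}$. Let $\chi_j$ set all times outside good blocks to zero, and define
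$$R_{0,j}:=\mathcal H_j\Theta Z_0\iota,\qquad R_{1,j}:=\chi_j\mathcal H_j(K_j^+)^{1/2}Z_1\iota.$$

For every realization of the regressors,
$$\|R_{1,j}y\|\le(1+C/\ell)\,\|Z_1\iota y\|.\tag{16}$$
To see this, put $f=Z_1\iota y$ and let $\bar f$ be its blockwise average. By the definition of a good block, $\bar f$ contributes at most $(1+1/\ell)^{1/2}\|f\|$ to the left side. Since $f$ is band-limited to $|\omega|\le\ell^{-7}$,
$$\|f-\bar f\|^2\le n_0^2\sum_t\|f(t)-f(t-1)\|^2\le n_0^2\ell^{-14}\|f\|^2.$$
On good blocks $\|\tilde h_j(t)\|^2\le2n_0$. So $f-\bar f$ contributes at most $(2n_0^3\ell^{-14})^{1/2}\|f\|\le C\|f\|/\ell$. This proves (16).

*Step 2: Supplies.* We claim that, for all $v,j$,
$$\frac{\langle\Phi_{vj}R_{0,j}\rangle}{\mu\Lambda}=K^{-1}K_jQ^{1/2}+o(1),\qquad\frac{\langle\Phi_{vj}R_{1,j}\rangle}{\mu\Lambda}=PK_j^{1/2}+o(1).\tag{17}$$
By (12), $\|R_{b,j}\|_T^2\le C\ell^{-7}$ for both $b$. By (10), $\|\Phi_{vj}-\Psi_j\|_T\le C\mu\ell$. Replacing $\Phi_{vj}$ by $\Psi_j$ therefore changes each numerator by $O(\mu\ell^{-5/2})$.

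Next, $\|\Psi_j\|_T^2\le T^{-1}E\|Y\|^2\le C$ and $\|(I-\chi_j)\mathcal H_j\|_T\le Ce^{-c\ell^2}$. Removing $\chi_j$ thus costs $o(\mu)$.

The remaining expressions are evaluated by (12). On $\Omega_0$ we have $aZ_0=(1+o(1))\mu/|\omega|$ and $H=K^{-1}+o(1)$. On $\Omega_1$ we have $HZ_1=(P+o(1))\mu/|\omega|$. Integration gives (17).

*Step 3: Flows.* Define $M_{0,e}\in\mathbb R^{Jp\times p}$ and $M_{1,e}\in\mathbb R^{Jp\times Jp}$ by their $p\times p$ blocks:
$$M_{0,e}^v:=\frac1{\mu\Lambda}\Big\langle W_{ve}\sum_jA_{ej}R_{0,j}\Big\rangle,\qquad M_{1,e}^{vj}:=\frac1{\mu\Lambda}\langle W_{ve}A_{ej}R_{1,j}\rangle.$$
The expectations exist by (10), (11) and (16). By Lemma 2 and (17), $M_b$ satisfies (14) for $B_b$, except for an $o(1)$ error in the supply of each pair $(v,j)$. Subtract that error along a fixed path from $j$ to $v$. The result is an exact $B_b$-flow within $o(1)$ of $M_b$. Hence
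$$\sum_e\frac{(\|M_{0,e}\|_*+\|M_{1,e}\|_*)^2}{c_e}\ge4\pi^2J\kappa-o(1).\tag{18}$$

*Step 4: Noise paid on each link.* Fix $e$. Choose matrices $U_b$ with $\|U_b\|\le1$ and $\operatorname{tr}(M_{b,e}U_b)=\|M_{b,e}\|_*$. Put
$$W_e:=\mathrm{col}_v(W_{ve}),\qquad\mathcal A_e:=\Big[\sum_jA_{ej}\mathcal H_j\Theta,\ A_{e1},\ \dots,\ A_{eJ}\Big].$$
For an $\mathbb R^{Jp}$-valued sequence $y$ on $[1,T]$, let $U_b$ act at each time, and set
$$\mathcal Uy:=\big(Z_0\iota U_0y,\ R_{1,1}(U_1y)^1,\ \dots,\ R_{1,J}(U_1y)^J\big).$$
By construction,
$$\mu\Lambda(\|M_{0,e}\|_*+\|M_{1,e}\|_*)=T^{-1}E\operatorname{tr}(W_e\mathcal A_e\mathcal U).$$
Scalar convolutions commute with $U_b$, and the two bands are disjoint. With (16), this gives
$$\|\mathcal Uy\|^2\le(1+o(1))\big(\|Z_0\iota y\|^2+\|Z_1\iota y\|^2\big)\le(1+o(1))\|y\|^2.$$
By (11), $\|\mathcal A_e\|_T^2\le c_e+\rho$. Cauchy–Schwarz now yields
$$\rho\Lambda^2(\|M_{0,e}\|_*+\|M_{1,e}\|_*)^2\le(1+o(1))\,c_e\|W_e\|_T^2.$$
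Divide by $c_e$, sum over $e$, and use (10) and (18). We obtain $\tilde D\ge(\kappa-o(1))\rho\ell^2$. □

### B. An Asymptotically Optimal Protocol

We use the following form of the spectral factorization theorem [13]. If a Hermitian matrix function on the unit circle is bounded and uniformly positive definite, it equals $NN^*$ with $N$ and $N^{-1}$ bounded and causal. If its values at $\pm\omega$ are conjugate, $N$ can be taken to have a real impulse response. This gives the classical pre-emphasis rule [3], [7].

**Lemma 3:** *Let $\Gamma$ be a bounded, uniformly positive definite spectral density of a real vector process. Put $I_\Gamma:=\int\operatorname{tr}\Gamma^{1/2}$, and let $\theta>0$. There are bounded causal filters that send any zero-mean stationary input of spectral density at most $\Gamma$, using one symbol per coordinate and expected energy at most $\theta$ per sample. The receiver obtains the input plus filtered link noise of spectral density $(I_\Gamma/\theta)\Gamma^{1/2}$ and mean square $I_\Gamma^2/\theta$.*

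*Proof:* Factor $\Gamma^{1/2}=NN^*$. Encode with $(\theta/I_\Gamma)^{1/2}N^{-1}$ and decode with its inverse. The energy is at most $(\theta/I_\Gamma)\int\operatorname{tr}(\Gamma\,\Gamma^{-1/2})=\theta$. The decoded noise has the stated density. □

Put $\tau:=\lceil\ell^{3/2}\rceil$ and $\delta:=\ell^{-1/4}$, and divide time into frames of $\tau$ slots. The network processes the sample $\xi(n):=X(n\tau)$ during the next frame. Each sensor then holds its estimate of $Y(n\tau)$ for one frame. The number of transmissions per frame will not depend on $\rho$, so they fit in sequence even when $m=1$.

By (13), $E\|Y(t)-Y(t-k)\|^2\le C\rho k$. The delay of at most $2\tau$ slots therefore causes an error of mean square $O(\rho\tau)=o(\rho\ell^2)$.

We compute in the stationary regime. Starting from rest changes each signal by a sequence whose time-averaged mean square tends to zero. Indeed, this holds for $X$ by Lemma 1, and for the response of a bounded causal filter to the discarded past of an input with bounded spectral density. Bounded causal filters preserve the property. So (1) and $\tilde D$ are unaffected.

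From here on, frequencies refer to the frame rate. Set $\sigma(\omega):=\sqrt{\rho\tau}/(\rho\tau+|\omega|)$. The aliasing formula and (13) show that $\xi$ has spectral density $S_\xi(\omega)=\tau^{-1}S(\omega/\tau)+O(\rho\tau)$. Hence
$$S_\xi\preceq C\sigma^2I\ \text{ everywhere},\qquad S_\xi=\sigma^2\big[B_bB_b^T+o(1)\big]\ \text{ uniformly on }\tau\Omega_b.\tag{19}$$
Each band $\tau\Omega_b$ contributes $(1+o(1))\sqrt{\rho\tau}\Lambda$ to $\int\sigma$. All other frequencies together contribute $o(\sqrt{\rho\tau}\Lambda)$.

Let $M_0,M_1$ attain (15), and let $\bar F$ be any $I_{Jp}$-flow. Then
$$F_{b,e}:=M_{b,e}B_b^++\bar F_e(I-B_bB_b^+)$$
is an $I_{Jp}$-flow, and $\|F_{b,e}B_b\|_*\le\|M_{b,e}\|_*$. Combine the two flows using a causal low-pass filter:
$$F_e(\omega):=\lambda(\omega)F_{0,e}+(1-\lambda(\omega))F_{1,e},\qquad\lambda(\omega):=\frac{\mu\tau}{1-(1-\mu\tau)e^{-i\omega}}.$$
This family is uniformly bounded and is an $I_{Jp}$-flow at every frequency. It tends to $F_b$ uniformly on $\tau\Omega_b$.

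Each frame has three stages. They use fractions $\delta$, $1-2\delta$ and $\delta$ of the energy $\tau c_e$ available on link $e$, so the protocol is admissible.

*Stage 1: Coarse copies.* Flood each block $\xi^j$ from sensor $j$ along a spanning tree. At each hop use Lemma 3 with energy $\delta\tau c_e/J$ and $\Gamma=2C\sigma^2I_p$, where $C$ is the constant in (19).

Each hop adds independent noise of mean square $O(\rho\ell^2/\delta)$. Since $\sqrt{\rho\tau}=O(\sigma)$, its spectral density is $O(\ell/(\delta\tau))\sigma^2=O(\delta)\sigma^2$. The majorant $\Gamma$ therefore remains valid at all subsequent hops.

Sensor $i$ now holds a copy $\xi_i=\xi+\eta_i$ of the whole vector, and its own block is exact: $\eta_i^i=0$. The error $\eta_i$ is independent of $\xi$. It has spectral density $O(\delta\sigma^2)$ and mean square $O(\rho\ell^2/\delta)$.

*Stage 2: Comparison.* Sensor $e^-$ sends the filtered process $F_e\xi_{e^-}$ over link $e$. It uses Lemma 3 with energy $(1-2\delta)\tau c_e$ and majorant
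$$\Gamma_e:=F_eS_\xi F_e^*+C'\delta\sigma^2I,$$
where $C'$ is a sufficiently large constant. By (19) and continuity of the matrix square root,
$$I_{\Gamma_e}=\sqrt{\rho\tau}\,\Lambda\big(\|F_{0,e}B_0\|_*+\|F_{1,e}B_1\|_*+o(1)\big).$$
The added noises $\zeta_e\in\mathbb R^{Jp}$ are independent across links, and
$$\sum_eE\|\zeta_e\|^2\le(J\kappa+o(1))\rho\ell^2.\tag{20}$$
Sensor $e^+$ subtracts the decoded signal from its own $F_e\xi_{e^+}$. This gives the discrepancy
$$d_e=F_e(\xi_{e^+}-\xi_{e^-})-\zeta_e.$$
The signal $\xi$ cancels, so $E\|d_e\|^2=O(\rho\ell^2/\delta)$.

*Stage 3: Correction.* Flood every $d_e$ along a spanning tree by plain amplification, sharing the remaining energy equally among them. Each hop adds noise of relative power $O(1/(\delta\tau))$. Every sensor therefore learns every $d_e$ with mean-square error $O(\rho\ell^2/(\delta^2\tau))=O(\rho\ell)$.

Sensor $v$ outputs $\sum_j\xi_v^j-\sum_ed_e^v$, using its copies of the discrepancies. Apply (14) for $B=I_{Jp}$ to the vector-valued potential $i\mapsto\xi_i^j$. This gives
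$$\sum_eF_e^{vj}(\xi_{e^+}^j-\xi_{e^-}^j)=\xi_v^j-\xi_j^j=\xi_v^j-\xi^j.$$
All coarse errors thus cancel. The output is $Y(n\tau)+\sum_e\zeta_e^v$, up to an error of mean square $O(\rho\ell)$. By independence of the $\zeta_e$, (20) and the delay bound, $\tilde D\le(\kappa+o(1))\rho\ell^2$. This completes the proof of Theorem 1. □

*Remark 1:* Over noiseless links, flooding delivers $Y$ with bounded delay, and the gap is $O(\rho)$. The squared logarithm is therefore caused by link noise.

## V. NETWORKS OF IDENTICAL SENSORS

Let $b_e\in\mathbb R^J$ be the incidence vector defined by $b_e^T\varphi=\nabla_e\varphi$, and put $L:=\sum_ec_eb_eb_e^T$. This is the Laplacian in which each edge has conductance equal to the sum of its two signal-to-noise ratios. The effective resistance, averaged over all $J^2$ ordered pairs of sensors, is $\bar R=2\operatorname{tr}(L^+)/J$.

**Proposition 3:** *If (As1)–(As3) hold and $K_j=K/J$ for all $j$, then*
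$$D_{\rm lin}-D_c=(1+o(1))\,\frac9{8\pi^2}\,\bar R\,\big(\operatorname{tr}Q^{1/2}\big)^2\,\rho\ln^2(1/\rho).$$

*Proof:* Put $q:=\operatorname{tr}Q^{1/2}$. Here $B_0=J^{-1}\mathbf 1\otimes Q^{1/2}$. Since $PKP=Q$, the matrix $B_1$ equals $J^{-1/2}I\otimes Q^{1/2}$ up to an orthogonal right factor. That factor does not affect (15), so we drop it.

Let $\gamma_e:=L^+b_e$. Then $\gamma_e\perp\mathbf 1$ and $\sum_ec_e\|\gamma_e\|^2=\operatorname{tr}L^+$. The matrix $N_e:=\gamma_e\mathbf 1^T-\mathbf 1\gamma_e^T$ has two nonzero singular values, both equal to $\sqrt J\|\gamma_e\|$.

The electrical currents $F_e:=c_eN_e\otimes I_p$ form an $I_{Jp}$-flow, so $(F_eB_b)$ is a $B_b$-flow. Moreover,
$$\|F_eB_0\|_*=qc_e\|\gamma_e\|,\qquad\|F_eB_1\|_*=2qc_e\|\gamma_e\|.$$
The minimum in (15) is therefore at most $9q^2\operatorname{tr}L^+$.

Conversely, let $M_0,M_1$ be feasible, and let $\psi_v$ be the $v$th column of $L^+$. For $M_0$, put $\varphi=\psi_v$ in (14), take traces and sum over $v$:
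$$q\operatorname{tr}L^+=\sum_e\operatorname{tr}\big[(\gamma_e\otimes I)^TM_{0,e}\big]\le\sum_e\|\gamma_e\|\,\|M_{0,e}\|_*.$$
For block $(v,j)$ of $M_1$, put $\varphi=\psi_v-\psi_j$, take traces and sum over $v,j$:
$$2\sqrt J\,q\operatorname{tr}L^+=\sum_e\operatorname{tr}\big[(N_e\otimes I)^TM_{1,e}\big]\le\sqrt J\sum_e\|\gamma_e\|\,\|M_{1,e}\|_*.$$
Together these give $3q\operatorname{tr}L^+\le\sum_e\|\gamma_e\|(\|M_{0,e}\|_*+\|M_{1,e}\|_*)$. By Cauchy–Schwarz the minimum is at least $9q^2\operatorname{tr}L^+$. Theorem 1 now gives the formula. □

*Remark 2:* With the electrical flow, the Stage 2 message on link $e$ is determined by the sender's copies of two $p$-vectors. One is the consensus estimate $Y$. The other is $c_e\sum_j[\gamma_e]_jX_j$, which is a Lagrange multiplier for the constraint $y_{e^+}=y_{e^-}$ when $\frac12\sum_j\|y_j-X_j\|^2$ is minimized under consensus. These are the two kinds of variables exchanged in [9]. What changes is their spectral shaping. The encoder of Lemma 3 has gain proportional to $|\omega|^{1/2}$ on the relevant bands, so it acts as a differentiator of order one half.

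## VI. CONCLUDING REMARKS

For a slowly drifting Gauss–Markov parameter, a fixed network with noisy, power-limited links can track as accurately as a fusion center to first order. An LMS recursion with one-pole link filters suffices, and unbounded transmission gain is necessary. Among all linear protocols, the remaining loss is asymptotic to $\kappa\rho\ln^2(1/\rho)$, with $\kappa$ given by (15).

The protocol attaining $\kappa$ uses global knowledge of the network, filters of infinite memory, and bursts that meet an average-power limit but not a fixed peak limit. For the local recursion (6)–(8) we proved only the gap $O(\rho^{7/12})$. The lower bounds do not apply to nonlinear codes such as those studied in [11]. Temporally correlated regressors, and networks that grow as $\rho\to0$, are not covered.
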